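# Identification of the oligopoly dynamical system from its price by means of Darboux polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a Cournot oligopoly can be recognised from its price alone. The model has linear demand, quadratic costs and continuous adjustment of outputs along marginal profits. We assume at least three firms, convex costs, and marginal costs at zero output below the demand intercept. For almost every initial state, the price on an arbitrarily short time interval then determines the number of firms, the demand intercept, and the speed, variable cost and output of each firm. This is meant up to the scale of the market and the splitting of firms into proportional parts. The result holds for all such parameter values with exactly one exception: on an open set of initial states, $n$ identical firms with linear costs are indistinguishable from $2n+1$ firms facing a higher demand. The proof classifies a family of Darboux polynomials of the market extended by one negligible firm. Examples show that the result fails for duopolies and for arbitrarily weak concavity of costs.

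## 1. Introduction

In the market of Cournot [1] a few firms sell the same good and interact only through its price. The price is public, while outputs, costs and even the number of producers may be hidden. At equilibrium the price is a single number and says little about them. Away from equilibrium it is a function of time, and one may hope that it says more.

We use the adjustment along marginal profits [2] in the continuous form studied by Krawiec, Stachowiak and Szydłowski [3]. They found that two firms which differ only in the quadratic cost term give a linear Darboux polynomial, and they built first integrals from such polynomials. On the corresponding invariant plane the two firms move in proportion and affect the price exactly as one larger firm would. A Darboux polynomial can therefore hide a firm. Our problem is whether there is any other way to hide one. When do two markets have the same price history?

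We have not found this question in the literature. Tests and identification results for the Cournot model use equilibrium prices together with individual outputs [4, 5]. The theory of structural identifiability [6, 7] treats generic parameters in a model of fixed dimension. For Lotka–Volterra systems, of which the oligopoly is one, identifiability has been studied from abundances of the individual species [8]. The single-trajectory criterion of [9] concerns observed states and models that are linear in the unknown coefficients. Here one aggregate is observed, the dimension is unknown, and the parameters need not be generic. The last point matters because the standard examples, with equal speeds or identical firms, are not generic.

The answer is Theorem 1. For at least three firms with convex costs and intercepts of marginal cost below that of demand, almost every price history determines the market, up to scale and proportional splitting. The only exception occurs for identical firms with linear costs, and we describe it completely.

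The method is to regard each firm of a second market as a negligible firm added to the first. We show that its output is a root of a Darboux polynomial of the extended system, and then we find all polynomials of the relevant form.

Some of the tools have precedents. Field automorphisms are standard in identifiability theory [7]. Maier [10] integrated three-dimensional Lotka–Volterra systems with a new time given by an incomplete beta function, and Moulin Ollagnier [11] classified their Liouvillian integrable homogeneous cases. Symmetric quadratic systems are solved through roots of polynomials in [12]. Our proofs do not depend on the results of these papers.

## 2. The oligopoly model

### 2.1. General model

Firm $i$ produces $q_i>0$ at the variable cost $d_iq_i+e_iq_i^2$. The price is $p=a-bQ$, where $Q=q_1+\dots+q_n$, and

$$\dot q_i=\alpha_iq_i\,[\,p-d_i-(b+2e_i)q_i\,],\qquad i=1,\dots,n. \tag{1}$$

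A *market* is such a system with $b>0$, $\alpha_i>0$ and $b+2e_i>0$. It is *admissible* if $e_i\ge0$ and $d_i<a$ for all $i$.

The change of scale $(q_i,b,e_i)\to(\lambda q_i,b/\lambda,e_i/\lambda)$ preserves the price, so we put $b=1$ in every market. Let

$$m_i=\frac1{\alpha_i(1+2e_i)},\qquad x_i=\frac{q_i}{m_i},\qquad f_i=\alpha_i(a-d_i),\qquad \epsilon_i=\alpha_i+\frac1{m_i}.$$

The system becomes

$$\dot x_i=x_i(f_i-\alpha_iQ-x_i),\qquad Q=\sum_jm_jx_j. \tag{2}$$

Admissibility means that $f_i>0$ and $\alpha_im_i\le1$. Linear cost corresponds to $\alpha_im_i=1$.

If $(\alpha_i,f_i)=(\alpha_j,f_j)$, the plane $x_i=x_j$ is invariant [3]. On it we call the two firms *twins*. They can be *merged* into one firm with $m=m_i+m_j$ without changing the price.

A *fringe firm* of type $(\beta,\varphi)$, with $\beta>0$ and $\varphi\in\mathbb R$, follows the price but does not influence it:

$$\dot z=z(\varphi-\beta Q-z). \tag{3}$$

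We call (2) together with (3) the *extended system*. Equation (3) is solved by a new time $w$:

$$z=\frac d{dt}\log\bigl(1+z(0)w\bigr),\qquad w=\int_0^tE\,dt,\qquad E=\exp\int_0^t(\varphi-\beta Q)\,dt. \tag{4}$$

Put $Z_i=\exp\int_0^tx_i\,dt$. Whenever $f_i=\varphi$, we have

$$\frac{dZ_i}{dw}=x_i(0)\prod_jZ_j^{\,m_j(\beta-\alpha_i)}. \tag{5}$$

In particular, $Z_i=1+x_i(0)w$ if also $\alpha_i=\beta$.

### 2.2. Identical firms with linear cost function

Let $\alpha_i=\alpha$, $d_i=d<a$ and $e_i=0$, and take $(\beta,\varphi)=(\alpha,f)$ with $f=\alpha(a-d)$. Then $d(e^{ft})/dw=f\prod_iZ_i$, so

$$e^{ft}=R(w):=1+f\int_0^w\prod_{i=1}^n\bigl(1+x_i(0)v\bigr)\,dv,\qquad \dot w=\frac{fR(w)}{R'(w)}. \tag{6}$$

The firms are the functions $\dot w/(w-c)$, where $c$ runs over the critical points of $R$.

Suppose that $R$ has $n+1$ distinct real roots. They are negative, because $R$ has positive coefficients. By Rolle's theorem this happens on a non-empty open set of positive initial states. The roots $c$ give $n+1$ further positive solutions $\dot w/(w-c)$ of (3), and by (6) their sum is the constant $f$.

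Add these solutions to the market as firms with speed $\alpha$, linear cost coefficient $d$ and any common quadratic coefficient $e'>-1/2$. Raise the demand intercept to

$$a'=a+\frac{a-d}{1+2e'}. \tag{7}$$

Their total output is $a'-a$. We thus obtain a market of $2n+1$ firms with the same price at all times $t\ge0$.

For example, let $P(v)=(v^2-1)(v^2-49)$ and $\dot v=P(v)/P'(v)$ with $v(0)>7$. The outputs $\dot v/(v-c)$ with $c=0,\pm5$ form a triopoly with demand $2-Q$. Those with $c=0,\pm1,\pm5,\pm7$ form a market of seven firms with demand $3-Q$. In both markets all speeds and marginal costs equal $1$, and the prices coincide.

### 2.3. Different firms with quadratic cost function

Let $K\subset\mathbb C$ be the algebraic closure of the field generated by the $\alpha_i,m_i,f_i$. A positive state is *generic* if its coordinates are algebraically independent over $K$. Since $K$ is countable, almost every positive state is generic.

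**Theorem 1.** *Let an admissible market of $n\ge3$ firms start from a generic state. Let a second market, with any number of firms and with all twins merged, have the same price on an interval $[0,t_1]$, $t_1>0$. Normalise $b=1$ in both. Then one of the following holds.*

*(a) The markets have the same number of firms and the same $a$. After renumbering they have the same $\alpha_i,d_i,e_i$ and $q_i(t)$.*

*(b) The first market consists of identical firms with linear costs, all roots of the polynomial $R$ in (6) are real, and the second market is one of the markets of $2n+1$ firms constructed in Section 2.2.*

The second market need not be admissible. By (7), case (b) cannot occur when the demand intercept is known.

## 3. Analysis of the model's dynamics

From now on states and time may be complex. An algebraic set is *invariant* if the vector field is tangent to it. Intersections and irreducible components of invariant sets are invariant, and isolated points of invariant sets are critical points.

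### 3.1. Critical points

At a critical point of (2) with support $B$ we have $x_i=f_i-\alpha_iQ$ for $i\in B$. Hence $Q(1+\sum_B\alpha_im_i)=\sum_Bm_if_i$, and all coordinates lie in $K$.

Near infinity we use the coordinates $\xi_0=1/x_l$, $\xi_i=x_i/x_l$, $y=z/x_l$, and divide the vector field by $x_l$. With $\bar Q=\sum_{i\ge1} m_i\xi_i$ and $\kappa=1+\alpha_l\bar Q-f_l\xi_0$, the extended system reads

$$\xi_0'=\kappa\xi_0,\qquad \xi_i'=\xi_i(\kappa+f_i\xi_0-\alpha_i\bar Q-\xi_i),\qquad y'=y(\kappa+\varphi\xi_0-\beta\bar Q-y). \tag{8}$$

At a critical point with $\xi_0=0$ and support $B\ni l$ we have $\xi_i=\kappa-\alpha_i\bar Q$ for $i\in B$. Therefore

$$\bar Q=r\kappa,\qquad r=\frac{\sum_Bm_i}{1+\sum_B\alpha_im_i}>0,\qquad \kappa(1-\alpha_lr)=1. \tag{9}$$

So $\kappa\bar Q\ne0$, and again all $\xi_i$ lie in $K$.

### 3.2. Invariant varieties

**Lemma 1.** *Consider a polynomial system $\dot\xi=X(\xi)$, $\dot y=y\,g(\xi,y)$, where $X$ and its zero $\xi^*$ are defined over $K$. Suppose that an irreducible invariant variety passes through $(\xi^*,0)$, does not lie in $y=0$, and does not contain the line $\xi=\xi^*$. Then $\lambda=g(\xi^*,0)$ belongs to $K$.*

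*Proof.* In the local ring of the variety at this point, let $\mathfrak n$ be the ideal generated by the components of $\xi-\xi^*$. Since the line is not contained in the variety, $y^N\in\mathfrak n$ for some $N$.

The ideals $y^j\mathfrak n^s+\mathfrak n^{s+1}$, with $s\ge0$ and $0\le j<N$, form a decreasing chain preserved by the vector field. Their intersection is zero by Krull's theorem. Each successive quotient is spanned by $y^j$ times the forms of degree $s$ in $\xi-\xi^*$. The eigenvalues of the vector field on it therefore lie in $j\lambda+K$.

The non-zero element $y^N$ has a non-zero image in one of these quotients. This image is an eigenvector with eigenvalue $N\lambda$. Hence $(N-j)\lambda\in K$. ∎

### 3.3. Linear independence of the outputs

By the *homogeneous system* we mean (2) and (3) with all $f_i$ and $\varphi$ replaced by zero.

**Lemma 2.** *Along a trajectory with generic initial state, the functions $1,x_1,\dots,x_n$ are linearly independent.*

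*Proof.* The Wronskian of $\dot x_1,\dots,\dot x_n$ is a polynomial in $x$ over $K$. Its part of top degree is the corresponding Wronskian $W_n$ of the homogeneous system. It suffices to show that $W_n\ne0$, which is clear for $n=1$.

Let $\alpha_n$ be the smallest speed. By induction, take a positive solution of the homogeneous system of firms $1,\dots,n-1$ on which $W_{n-1}\not\equiv0$. Put $u=\exp(-\int_0^tQ)=\prod_{i<n}Z_i^{-m_i}$. Then $u$ decreases, $\dot Z_i=x_i(0)u^{\alpha_i}$, and $x_i=\dot Z_i/Z_i$.

If $u$ did not tend to zero as $t\to\infty$, all $Z_i$ would tend to infinity, which forces $u\to0$. If $\int^\infty u^{\alpha_n}$ were finite, all $Z_i$ would be bounded, contradicting $u\to0$. It follows that $x_i=o(u^{\alpha_n})$ for every $i<n$, including those with $\alpha_i=\alpha_n$.

Thus $1,x_1,\dots,x_{n-1},u^{\alpha_n}$ are linearly independent. The Wronskian of the derivatives of the last $n$ functions equals $u^{\alpha_n}(W_n/x_n)|_{x_n=0}$. Hence $W_n\ne0$. ∎

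## 4. The first integral analysis

Take two markets as in Theorem 1. Denote the normalised outputs of the second by $z_j$, its speeds by $\beta_j$ and its weights by $\mu_j>0$. Since the prices agree, $z_j$ is a fringe firm of the first market, of type $(\beta_j,\varphi_j)$ with $\varphi_j=\beta_j(a-d_j')$. Moreover,

$$\sum_j\mu_jz_j=Q+a'-a. \tag{10}$$

The first market may have rational first integrals [3], and the types $(\beta_j,\varphi_j)$ could in principle depend on their values. We now exclude this.

A *Darboux polynomial* is a polynomial that divides its own time derivative. We call $F(x,z)$ *monic* if $z^k$ occurs in it with coefficient $1$, where $k\ge1$ is the total degree of $F$.

**Proposition 1.** *For each $z=z_j$, the extended system of type $(\beta,\varphi)=(\beta_j,\varphi_j)$ has an irreducible monic Darboux polynomial that vanishes on $(x(t),z(t))$.*

*Proof.* Let $L\subset\mathbb C$ be the algebraic closure of $K(\beta,\varphi)$. The polynomials over $L$ that vanish identically on $(x(t),z(t))$ form a prime ideal preserved by the vector field. Its zero set $V\subset\mathbb C^{n+1}$ is irreducible and invariant. Since $x(0)$ is generic,

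$$\dim V\ge n-\operatorname{trdeg}_KL\ge1. \tag{11}$$

*Step 1. There is a constant $C$ such that*

$$|z|\le C(1+|x|)\quad\text{on }V. \tag{12}$$

The points of $V$ that are generic over $L$ are dense in the usual topology, so it is enough to consider one of them, say $(x^1,z^1)$. For all but countably many $t_0$, the point $(x(t_0),z(t_0))$ is also generic over $L$. Some automorphism $\chi$ of $\mathbb C$ over $L$ therefore maps it to $(x^1,z^1)$.

Apply $\chi$ to all parameters and to the Taylor coefficients at $t_0$ of all $x_i$ and $z_j$, and shift $t_0$ to $0$. We obtain a solution of the first market starting at $x^1$, together with fringe solutions that satisfy (10) with weights $\chi(\mu_j)$. No non-empty sum of these weights vanishes.

Put $M=1+|x^1|$. For a small $c>0$ independent of $x^1$, the new solution $x(t)$ is holomorphic in the disc $|t|\le c/M$ and satisfies $|E-1|<1/2$ there. By (4), each $z_j$ is meromorphic in this disc, and its poles are simple with residue $1$. Relation (10) then shows that no $z_j$ has a pole.

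By Rouché's theorem, $w$ takes in the disc every value of modulus less than $c/(2M)$. Since $1+z^1w$ does not vanish, $|z^1|\le2M/c$. This proves (12).

In particular, the projective closure $\bar V$ misses the point at infinity of the $z$-axis. The projection of $V$ to the $x$-space is therefore finite, with a closed invariant image $V_0$.

*Step 2. The variety $V$ contains a critical point with $z=0$.*

Some automorphism $\chi$ of $\mathbb C$ over $K$ maps $x(0)$ to a generic state close to the origin. The origin is a source because all $f_i>0$. The closed invariant set $\chi(V_0)$ thus contains it, and so does $V_0$.

Choose a point $(0,z_0)\in V$. Intersect $V$ repeatedly with hyperplanes $x_i=0$, each time keeping a component through this point. As the projection is finite, we can lower the dimension by one at each step. We reach an irreducible invariant curve $\Gamma$. If $z\equiv0$ on $\Gamma$, the chosen point is the required one.

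Otherwise, consider a branch of $\Gamma$ at infinity. By (12) it is centred in one of the charts (8), and its centre is a critical point. Suppose that $z$ has no pole on this branch. Then $y=0$ at the centre, and by (8) and (9),

$$\frac{\operatorname{ord}z}{\operatorname{ord}\xi_0}=-\frac{\beta\bar Q}{\kappa}=-\beta r<0,$$

which is a contradiction. So $z$ has a pole on every branch at infinity, and must have a zero on $\Gamma$. Its zeros form a finite invariant set, so they are critical points.

*Step 3. We have $L=K$.*

Apply Lemma 1 at the point found in Step 2. It gives $\varphi-\beta Q^*\in K$ for some $Q^*\in K$. Thus $\operatorname{trdeg}_KL\le1$, and $\dim V\ge2$ by (11).

Consequently $\bar V$ meets the set $z=0$ at infinity. Intersecting further with coordinate hyperplanes, we find a critical point of (8) in $\bar V$ with $\xi_0=y=0$. Lemma 1 now gives $\kappa-\beta\bar Q\in K$. By (9) we get $\beta\in K$, and hence $\varphi\in K$.

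By (11) and (12), $V$ is an irreducible invariant hypersurface. Its equation can be taken monic, because $\bar V$ misses the point at infinity of the $z$-axis. ∎

## 5. Darboux polynomials

### 5.1. Traces

Let $F=\prod_{s=1}^k(z-\zeta_s)$ be an irreducible monic Darboux polynomial. The sum of its roots is an affine function,

$$T=\sum_s\zeta_s=\tau_0+\sum_i\tau_iq_i.$$

Along a solution of (2) the roots satisfy (3). This follows from invariance when they are distinct, and by continuity in general. From (3) and (4) we obtain

$$\dot F=\bigl[k(\varphi-\beta Q-z)-T\bigr]F,\qquad \Phi:=\exp\int_0^tT\,dt=\prod_s\bigl(1+\zeta_s(0)w\bigr). \tag{13}$$

We call an affine function $T$ a *trace* if, along every solution, $\Phi$ is a polynomial in $w$ of degree at most some fixed $k$. This property passes to the submarkets obtained by removing firms or merging twins.

The linear part of a trace is a trace of the homogeneous system, with the same $k$. Indeed, replacing $x(t)$ by $hx(ht)$ multiplies $f_i$, $\varphi$ and $\tau_0$ by $h$, and we may let $h\to0$.

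Put

$$\delta_i=\alpha_i-\beta,\qquad \eta_i=\epsilon_i-\beta=\delta_i+1/m_i>\delta_i.$$

The homogeneous monopoly has the solution $q_i=1/(\epsilon_it)$. On it $\Phi$ is proportional to $t^{\tau_i/\epsilon_i}$, while $w$ is affine in $t^{\eta_i/\epsilon_i}$, or in $\log t$ if $\eta_i=0$. Hence every trace has

$$\tau_i=k_i\eta_i,\qquad k_i\in\{0,1,2,\dots\}, \tag{14}$$

where we set $k_i=0$ if $\eta_i=0$.

For a monopoly, and for a homogeneous duopoly, the trace condition will become a question on a sphere with three marked points. Let $\sigma$ be a coordinate on the sphere with $\sigma=\infty$ marked. A *power product* is a multivalued function $\Phi$ such that $d\Phi/\Phi$ is rational, with at most simple poles at the marked points and no other poles. The residues $\nu_1,\nu_2,\nu_3$ are its *exponents*.

Suppose that $dw/d\sigma$ is a power product with real exponents. In a local coordinate $s$ at the $i$-th marked point, $dw$ behaves like $s^{A_i-1}ds$. We call the $A_i$ the *angles* of $w$. Their sum is $1$.

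**Lemma 3.** *Suppose that a non-constant power product $\Phi$ is a polynomial in $w$. After renumbering the marked points, one of the following holds.*

*(i) The angles are $(A,-A,1)$ with $A>0$. The exponents of $\Phi$ are $(lA,-lA-l',l')$ with integers $l,l'\ge0$, and $l'=0$ unless $1/A$ is an integer.*

*(ii) The angles are $(-\frac12,-\frac12,2)$, and no exponent of $\Phi$ vanishes.*

*Proof.* Write $\Phi=P(w)$. No branch of $w$ takes a root of $P$ as its value at an unmarked point.

Suppose first that $w$, after adding a constant, is a power product. The form $dw/w$ has no zero at an unmarked point, so it has only two poles. We may then take $w=\sigma^A$ with $A>0$ and the third marked point at $\sigma=1$. A non-zero root $c$ of $P$ is attained at all the points $\exp((\log c+2\pi ij)/A)$, $j\in\mathbb Z$. All these must equal $1$, so $1/A$ is an integer. Now (i) holds, with $l$ and $l'$ the multiplicities of the roots $0$ and $1$.

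In general the monodromy of $w$ is affine and permutes the roots of $P$. Put their centroid at $0$, so that the monodromy multiplies $w$ by constants. If $0$ is the only root, then $w$ is a power product. Otherwise let $c\ne0$ be a root. The monodromy group is then cyclic of some finite order $N$, the function $U=w^N$ is rational, and $G=U-c^N$ is a power product. The case $N=1$ has been treated, so let $N\ge2$. Each unmarked zero of $U$ has order exactly $N$.

If $G$ has only two non-zero exponents, then $G=C\sigma^j$ with $j\ge1$ in a suitable coordinate. The $j$ zeros of $U$ are simple, so they must all lie at the third marked point. Thus $j=1$, and $w$ is again a power product.

If $G$ has three non-zero exponents, all zeros of $U$ are unmarked. Each is a zero of $dG/G$ of order $N-1$. But $dG/G$ has just one zero, and it is simple. So $N=2$ and $\deg U=2$.

A double pole of $U$ would make $w$ rational. Hence $U$ has two simple poles, and $G$ has a double zero at the third marked point. This gives the angles in (ii). The only possible roots of $P$ are $\pm c$, so $\Phi$ is proportional to a power of $G$. ∎

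### 5.2. The homogeneous case with two firms

The next lemma does not need convex costs.

**Lemma 4.** *Let $\tau_1q_1+\tau_2q_2\ne0$ be a trace of a homogeneous duopoly, and let $\{i,j\}=\{1,2\}$.*

*(a) If $\delta_i=0$ and $\tau_j\ne0$, then $m_i\delta_j$ is an integer different from $1$.*

*(b) If $\delta_1\delta_2\ne0$, then $\eta_1\eta_2\ne0$, and the pair is of one of two kinds:*

- *First kind: $\delta_1/\eta_2+\delta_2/\eta_1=2$. Here $k_j>k_i$ implies $\delta_j/\eta_i<0$.*
- *Second kind: the ratios $\delta_1/\eta_2$ and $\delta_2/\eta_1$ are $3,3$ or, in some order, $3,\frac12$.*

*The second kind occurs exactly when both $\eta_1,\eta_2$ are negative, and then $\frac13<\eta_1/\eta_2<3$. If $\delta_i=3\eta_j$ and $\delta_j=\eta_i/2$, then $\eta_i<2\eta_j<0$.*

*Proof.* Put $\sigma=q_2/q_1$, $g_1=\eta_1-\delta_2$ and $g_2=\eta_2-\delta_1$. Then $g_1+g_2>0$ and $\dot\sigma/\sigma=g_1q_1-g_2q_2$. Writing

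$$\omega=q_1\,dt=\frac{d\sigma}{\sigma(g_1-g_2\sigma)},$$

we have

$$dw=\frac E{q_1}\,\omega,\qquad d\log\frac E{q_1}=(\eta_1+\delta_1\sigma)\,\omega,\qquad d\log\Phi=(\tau_1+\tau_2\sigma)\,\omega.$$

Let $g_1g_2\ne0$, and mark the points $0$, $\infty$ and $g_1/g_2$. At the first two the angles are $A_1=\eta_1/g_1$ and $A_2=\eta_2/g_2$, and the exponents of $\Phi$ are $k_1A_1$ and $k_2A_2$. By Lemma 3 no angle vanishes. Thus $\eta_1\eta_2\ne0$ and

$$1/A_i=1-\delta_j/\eta_i.$$

If $\delta_i=0$, then $A_j=1$ and $\eta_i=1/m_i$. When $\tau_j\neq0$, Lemma 3(i) shows that $1/A_i$ is a non-zero integer. This proves (a).

If $\delta_1\delta_2\ne0$, neither $A_1$ nor $A_2$ equals $1$. Case (i) of Lemma 3 then gives $A_1=-A_2$, which is the first kind. With $A_i=A>0$ we have $k_j=k_i+l'/A$, and $l'>0$ requires $1/A_i\ge1$. This gives the stated implication. Case (ii) gives the second kind.

Now let, say, $g_2=0$. With $c=\delta_1/g_1$, the form $dw$ is proportional to $\sigma^{A_1-1}e^{c\sigma}d\sigma$, and $\Phi$ is proportional to $\sigma^{\tau_1/g_1}e^{\tau_2\sigma/g_1}$. If $\delta_1=0$, then $\eta_2=0$ and so $\tau_2=0$. If $\delta_1\ne0$, then as $c\sigma\to+\infty$,

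$$w=C\sigma^{A_1-1}e^{c\sigma}\Bigl(1-\frac{A_1-1}{c\sigma}+O(\sigma^{-2})\Bigr).$$

A non-constant polynomial in $w$ can equal $\Phi$ only if $A_1=1$ and $\tau_1=0$. Here $A_1=1$ means $\delta_2=0$. Since $g_2=0$ excludes $\delta_1=\delta_2=0$, the hypotheses of (a) and (b) do not arise in this case.

The last assertions of the lemma follow from $\delta_i<\eta_i$. For the ratios $3,3$ these inequalities read $3\eta_2<\eta_1$ and $3\eta_1<\eta_2$. For the ratios $3,\frac12$ they read $3\eta_j<\eta_i<2\eta_j$. Conversely, if both $\eta_i$ are negative, then $\delta_1/\eta_2+\delta_2/\eta_1>\eta_1/\eta_2+\eta_2/\eta_1\ge2$, which excludes the first kind. ∎

### 5.3. The homogeneous case with three or more firms

**Proposition 2.** *Let $n\ge3$ and $\alpha_im_i\le1$ for all $i$. If $\sum_i\tau_iq_i$ is a trace of the homogeneous system, then $\alpha_i=\beta$ whenever $\tau_i\ne0$.*

*Proof.* Suppose that $\tau_1\delta_1\ne0$. Removing firms, we may assume that $n=3$.

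*Case 1: no $\delta_i$ vanishes.*

Every pair of firms has a non-zero trace. This needs proof only for the pair $\{2,3\}$ when $\tau_2=\tau_3=0$. Then $d\Phi/dw=\tau_1q_1\Phi/E$ is a polynomial in $w$. Dividing by $q_1(0)$ and letting $q_1(0)\to0$ shows that $-\delta_1Q$ is a trace of this pair. So Lemma 4(b) applies to all three pairs.

A pair of the first kind satisfies

$$2\eta_i\eta_j=\eta_i\delta_i+\eta_j\delta_j. \tag{15}$$

If all pairs are of this kind, the three relations give $\eta_i/m_i=(\eta_i-\eta_j)(\eta_i-\eta_l)$ for $\{i,j,l\}=\{1,2,3\}$. The $\eta_i$ are then distinct, the smallest is positive, and the middle one is negative. This is absurd.

So some pair $\{i,j\}$ is of the second kind. Let $l$ be the remaining firm. We claim that $\eta_i=\eta_j$.

If $\eta_l<0$, both $\delta_l/\eta_i$ and $\delta_l/\eta_j$ lie in $\{3,\frac12\}$. The bound on $\eta_i/\eta_j$ in Lemma 4 gives the claim.

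If $\eta_l>0$, subtracting two instances of (15) gives

$$2\eta_l(\eta_i-\eta_j)=\eta_i\eta_j\Bigl(\frac{\delta_i}{\eta_j}-\frac{\delta_j}{\eta_i}\Bigr).$$

For the ratios $3,\frac12$ the two sides have opposite signs. Hence the ratios are $3,3$, and the claim follows again.

Write $\eta_i=\eta_j=\eta<0$. Lemma 4 now gives $\delta_i=\delta_j=3\eta$, so the two firms can be merged. The merged firm has $\delta=3\eta$, and $\eta$ is replaced by $2\eta$. By (14) we have $\tau_i,\tau_j\le0$, so the trace stays non-zero on the resulting duopoly.

Apply Lemma 4(b) to this duopoly. If $\eta_l<0$, both $\delta_l/\eta$ and $\delta_l/(2\eta)$ lie in $\{3,\frac12\}$, which is impossible. If $\eta_l>0$, relation (15) before and after the merger reads

$$2\eta\eta_l=3\eta^2+\eta_l\delta_l,\qquad 4\eta\eta_l=6\eta^2+\eta_l\delta_l.$$

This gives $\eta_l\delta_l=0$, a contradiction.

*Case 2: some $\delta_i$ vanishes, say $\delta_3=0$.*

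Convexity gives $m_3\delta_j>-m_3\alpha_3\ge-1$. By Lemma 4(a),

$$\tau_j\delta_j\ne0\quad\Longrightarrow\quad m_3\delta_j\in\{2,3,\dots\}. \tag{16}$$

In particular, $\eta_1>\delta_1>0$.

Suppose that $\delta_2=0$ too. Then $Z_2$ and $Z_3$ are affine in $w$. By (5), the function $Y=Z_1^{m_1\eta_1}$ satisfies

$$\frac{dY}{dw}=C\,Z_2^{-m_2\delta_1}Z_3^{-m_3\delta_1}.$$

Both exponents are negative integers, by (16) and its analogue for firm 2. For a positive initial state with $x_2(0)\ne x_3(0)$, the right side has non-zero residues, so $Y$ is not algebraic. But $Y^{k_1}=\Phi Z_2^{-k_2}Z_3^{-k_3}$ is rational, a contradiction.

It remains to treat $\delta_2\ne0$. The pair $\{1,2\}$ is of the first kind, since $\eta_1>0$. If $k_2>0$, then $\delta_2>0$ by (16). If $k_2=0$, then $\delta_1/\eta_2<0$ by Lemma 4, so $\delta_2/\eta_1>2$ and again $\delta_2>0$.

Both ratios are therefore positive, and Lemma 4 gives $k_1=k_2$. Their sum is $2$ and $\delta_i<\eta_i$. This forces $\delta_1\ne\delta_2$, and it also shows that $\delta_2/\eta_1\in(0,2)$ is different from $1$.

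Put $\Lambda=\eta_1q_1+\eta_2q_2$ and $\Psi=\exp\int_0^t\Lambda\,dt$. Then $\Psi^{k_1}=\Phi Z_3^{-k_3}$ is a rational function of $w$ of bounded degree. Using (15), we compute

$$\dot\Lambda+\beta Q\Lambda+\Lambda^2=-q_3(\eta_1\delta_1q_1+\eta_2\delta_2q_2).$$

Since $d\Psi/dw=\Psi\Lambda/E$ and $q_3/E=q_3(0)/Z_3$, this gives

$$\frac{d^2\Psi/dw^2}{d\Psi/dw}=-\frac{q_3(0)}{Z_3}\cdot\frac{\eta_1\delta_1+\eta_2\delta_2\sigma}{\eta_1+\eta_2\sigma},\qquad \sigma=\frac{q_2}{q_1}. \tag{17}$$

The last fraction is a non-constant Möbius function of $\sigma$. So on positive solutions $\sigma$ is a rational function of $w$ of bounded degree. Letting $q_3(0)\to0$ shows that the same holds on the face $q_3=0$.

On that face $\Psi$ is a non-constant affine function of $w$, by (17). Also (15) gives $\dot\sigma/\sigma=(1-\delta_2/\eta_1)\Lambda$ there, so $\sigma=C\Psi^{1-\delta_2/\eta_1}$. The exponent is not an integer, which is the final contradiction. ∎

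### 5.4. The general case

**Theorem 2.** *Consider an admissible market of $n\ge3$ firms, extended by a fringe firm of type $(\beta,\varphi)$. Every irreducible monic Darboux polynomial $F$ is one of the following:*

*(a) $F=z$;*

*(b) $F=z-x_i$, where $(\alpha_i,f_i)=(\beta,\varphi)$;*

*(c) $F=z^{n+1}-\varphi\int_0^1\prod_{i=1}^n(z-sx_i)\,ds$, where all firms have $(\alpha_i,f_i)=(\beta,\varphi)$ and $e_i=0$.*

*Proof.* Let $T$ be the sum of the roots of $F$. If $T=0$, then (13) gives $F=z$. So let $T\ne0$, and put $S=\{i\ge1:\tau_i\ne0\}$. By Proposition 2 and (14),

$$\alpha_i=\beta\quad(i\in S),\qquad T=\tau_0+\sum_{i\in S}k_ix_i,\qquad \sum_{i\in S}k_i\le k.$$

The inequality holds because $\Phi=\prod_S(1+x_i(0)w)^{k_i}$ in the homogeneous system.

*Monopolies.* On the $j$-th axis put $q_j=f_j\sigma/\epsilon_j$, so that $\dot\sigma=f_j\sigma(1-\sigma)$. Mark the points $0,1,\infty$. The angles of $w$ at $0$ and $\infty$ are $\varphi/f_j$ and

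$$\theta_j=1-\beta/\epsilon_j<1.$$

The exponents of $\Phi$ there are $\tau_0/f_j$ and $k_j\theta_j$. We apply Lemma 3 in two situations.

If $j\in S$, then $\theta_j=1/(1+\beta m_j)\in[\frac12,1)$. So case (i) holds with $A=\theta_j$ and $l=k_j$.

If $j\notin S$ and $\tau_0\ne0$, the exponent at $\infty$ vanishes. So case (i) holds with $A=\theta_j$, $l=0$ and $l'>0$. Hence

$$1/\theta_j\in\{2,3,\dots\},\qquad \epsilon_j>\beta\ge\epsilon_j/2\ge\alpha_j. \tag{18}$$

In both situations the angle at $0$ is $1$ or $-\theta_j$. That is,

$$\varphi=f_j,\qquad\text{or else}\qquad \varphi=-\theta_jf_j\ \text{ and }\ \tau_0=k_j\varphi-l'f_j<0. \tag{19}$$

At least one firm is in one of these situations, so $\varphi\ne0$.

*Two firms outside $S$.* Suppose that $\tau_0\ne0$ and $i,j\notin S$. We show that

$$\alpha_i=\alpha_j=\beta,\qquad \theta_i=\theta_j=\tfrac12. \tag{20}$$

On their duopoly $d\Phi/dw=\tau_0\Phi/E$, so $\tau_0-\varphi+\beta Q$ is a trace. Thus $\beta Q$ is a trace of the homogeneous duopoly.

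By (18), both firms have $\delta\le0<\eta$, which excludes both kinds in Lemma 4(b). So one of the two $\delta$'s vanishes, say $\delta_i=0$. By Lemma 4(a) and convexity, $m_i\delta_j$ is an integer in $(-1,0]$. Hence $\delta_j=0$. Now $\theta_i,\theta_j\ge\frac12$, and (18) gives (20).

*The case $\varphi<0$.* Here $\tau_0<0$ by (19). We first show that (20) also holds for two firms $i,j\in S$.

The polynomial $F(x,0)$ is non-zero. Comparing the terms of lowest degree in (13) at $z=0$ shows that $k\varphi-\tau_0$ is a non-negative combination of the $f$'s. Since $k>k_i$, we get $\tau_0\le k\varphi<k_i\varphi$. Thus $l'>0$ in (19) for firm $i$, and $1/\theta_i$ is an integer. Hence $\theta_i=\frac12$, and likewise $\theta_j=\frac12$.

Among three firms, two are both in $S$ or both outside it. By (19) and (20), they have $\alpha=\beta$, $m=1/\beta$ and $f=-2\varphi$. Merge them and remove all other firms. The resulting monopoly has $\beta m=2$, so its angles are $(-\frac12,\frac76,\frac13)$. Since $\tau_0\ne0$, this contradicts Lemma 3.

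*The case $\varphi>0$, $S\ne\emptyset$.* By (19), every $i\in S$ has $(\alpha_i,f_i)=(\beta,\varphi)$. Fix such an $i$ and put $H(x)=F(x,x_i)$. We show that $H=0$, which gives (b).

If $\tau_0=0$, then $\Phi=\prod_{j\in S}(1+x_j(0)w)^{k_j}$, and $H=0$ follows from (13).

If $\tau_0\ne0$, then all $\alpha_j\le\beta$ by (18). Equation (13) gives $\dot H=[k(\varphi-\beta Q-x_i)-T]H$. Suppose that $H\ne0$, and choose a monomial $x^\rho$ of $H$ with maximal $\rho_i$. Comparing the coefficients of $x_ix^\rho$, we find

$$\rho_i+m_i\sum_j\alpha_j\rho_j=k(1+\beta m_i)+k_i.$$

The left side is at most $k(1+\beta m_i)$, because $\deg H\le k$. This contradicts $k_i>0$.

*The case $\varphi>0$, $S=\emptyset$.* By (19) and (20), all firms have $(\alpha_i,f_i)=(\beta,\varphi)$ and linear costs. By (6), $\Phi=e^{\tau_0t}=R^{\tau_0/\varphi}$. So (13) shows that every non-zero root of $F$ is a root of $z^{n+1}R(-1/z)$.

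This is the polynomial in (c). It is irreducible, being a sum of two coprime forms of consecutive degrees. Hence it equals $F$. ∎

## 6. Markets with the same price

### 6.1. Proof of Theorem 1

By Proposition 1 and Theorem 2, each $z_j$ is a root of a polynomial of the form (b) or (c). The form (a) is excluded because $z_j>0$.

Suppose that all these polynomials have the form (b). Then each $z_j$ equals some $x_i$ and has the same speed and the same $d$. Different $j$ give different $i$, because the second market has no twins. Relation (10) is now a linear relation among $1,x_1,\dots,x_n$. By Lemma 2, every $x_i$ occurs, the weights agree, and $a'=a$. This is alternative (a).

Otherwise the first market consists of identical firms with linear costs, and all $z_j$ have the type $(\alpha,f)$. By (4), $z_j=\dot w/(w-c_j)$ with distinct real numbers $c_j=-1/z_j(0)$. At least one $c_j$ is a root of $R$.

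The roots of $R$ are simple. Indeed, its discriminant is a polynomial in $x(0)$ over $K$. This polynomial is non-zero, because every polynomial of degree $n+1$ with $R(0)=1$ and $R'(0)=f$ arises from some complex state.

Dividing (10) by $\dot w$ and using (6), we get the identity of rational functions

$$\sum_j\frac{\mu_j}{w-c_j}=\frac1\alpha\,\frac{R''(w)}{R'(w)}+\frac{a'-a}f\,\frac{R'(w)}{R(w)}.$$

The residue at a root of $R$ shows that $a'>a$. The $c_j$ are therefore exactly the $n$ critical points of $R$, each with weight $1/\alpha$, and its $n+1$ roots, each with weight $(a'-a)/f$. In particular, all roots are real. This is alternative (b). ∎

### 6.2. The role of the assumptions

Some initial states must be excluded, since the price is constant at an equilibrium. The assumptions on the number of firms and on convexity are needed too.

*One or two firms.* A monopoly satisfies $\dot q=q(f-\epsilon q)$, and $f,\epsilon$ do not determine $\alpha,d,e$. For a duopoly, take $a=4$ and two firms with $(\alpha,d,e)=(1,1,0)$ and $(3,3,0)$:

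$$\dot q_1=q_1(3-2q_1-q_2),\qquad \dot q_2=3q_2(1-q_1-2q_2).$$

The outputs $q_1'=\frac45q_1$ and $q_2'=\frac15q_1+q_2$ have the same sum $Q$. They satisfy

$$\dot q_1'=q_1'\bigl(3-Q-\tfrac54q_1'\bigr),\qquad \dot q_2'=q_2'(3-Q-5q_2').$$

This is the admissible duopoly with $(\alpha,d,e)=(1,1,\frac18)$ and $(1,1,2)$. It reproduces the price of the first one for every initial state.

*Concave costs.* Fix $n\ge3$ and $0<\gamma<1$. Let firms $1,\dots,n-1$ have speed $1$ and $e_i=(\gamma-1)/2$, so that $m_i=1/\gamma$. Let firm $n$ have speed $1-\gamma$ and a convex cost with $\gamma m_n<1$. Let all $f_i$ equal $f>0$, and take $(\beta,\varphi)=(1,f)$. By (5),

$$Z_n^{\,1-\gamma m_n}=1+(1-\gamma m_n)\,x_n(0)\int_0^w\prod_{i<n}\bigl(1+x_i(0)v\bigr)\,dv.$$

By Rolle's theorem, this polynomial has $n$ distinct negative roots $c$ on a non-empty open set of positive initial states. There,

$$(1-\gamma m_n)\,x_n=\sum_c\frac{\dot w}{w-c}.$$

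Firm $n$ can thus be replaced by $n$ firms of speed $1$, no two of them twins, without changing the demand or the price. As $\gamma\to1$, the negative coefficients $e_i$ tend to zero. So the condition $e_i\ge0$ in Theorem 1 cannot be replaced by any negative lower bound.

## 7. Conclusions

We studied how much of an oligopoly is encoded in its price. For an admissible market of at least three firms with a generic initial state, we found every market that has the same price history. The main points are the following.

- Up to scale and twins, the price determines the number of firms, the demand intercept, and all speeds, variable costs and outputs. The only exception is the market of identical firms with linear costs.
- In that market the firms correspond to the critical points of a polynomial. When its roots are all real, they supply $n+1$ further firms of constant total output, which a higher demand conceals. Knowledge of the demand intercept removes the ambiguity.
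- The assumptions of at least three firms and of convex costs cannot be dropped.

The result concerns exact observations, and we give no estimate of its sensitivity to noise. We have not classified the duopolies with equal prices, or the exceptional initial states.
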